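# Three-arc trajectories of desired length for a Dubins vehicle: asymmetric bounds, prescribed turning, and long paths in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few curvature discontinuities are needed to join two oriented points by a curvature-bounded trajectory of a desired length. Rao and Tripathy showed that three circular arcs suffice in the plane when the curvature bound is symmetric and the total turning is free. We prove that three arcs suffice for every curvature interval containing zero, even when the total turning φ is also prescribed. If the interval excludes zero, the worst-case number of changeover points is exactly 2⌈|φ|/2π⌉. If zero is interior to the interval, all but at most three reachable lengths are attained with no curvature discontinuity. In ℝⁿ, n ≥ 3, three arcs attain a reachable length whenever the endpoints are at least 2π turning radii apart or the length is at least 72 turning radii. Arcs may be straight or wind more than once.

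**Key words:** Dubins vehicle, trajectories of prescribed length, asymmetric curvature bounds, total turning, circular arcs

## 1 Introduction

A constant-speed vehicle that must reach a given pose at a given time needs a curvature-bounded trajectory of prescribed length. Each jump in curvature demands an abrupt steering action, so few jumps are preferred. The vehicle may also turn better to one side, have its net rotation prescribed, or move in space.

Dubins [1] found the shortest planar trajectories. Chen, Wang and Lu [2] determined all reachable lengths under a symmetric bound: they form a half-line with at most one gap. The closest work to ours is that of Rao and Tripathy [3, Theorems 4–6]. They attain each of these lengths with three arcs, the outer two having minimum radius. They do not control the total turning.

For other constraints, the results we know concern the boundary of the fixed-time reachable set, or leave the length free. Patsko, Pyatko and Fedotov [4] reach that boundary with two switchings. Patsko and Fedotov reduce asymmetric bounds to symmetric ones [5] and treat one-sided turning [6,7]. Saldanha and Zühlke [8] classify curves of constrained curvature and free length up to homotopy. The reduction to symmetric bounds changes the length by a multiple of the total turning, so it does not transfer the theorem of [3] to asymmetric bounds. In ℝ³, Sussmann [9] showed that shortest trajectories need not consist of arcs, and Bae et al. [10] list the trajectory types that reach the boundary of the reachable set.

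Our contributions are the following.

- *Prescribed turning and asymmetric bounds:* If the curvature interval contains zero, every feasible planar trajectory can be replaced by three arcs with the same end poses, length and total turning (Theorem 1).
- *Removal of the discontinuities:* If the vehicle can turn both ways, the bound of two discontinuities in [3] drops to zero, except for at most three lengths (Theorem 2).
- *Exact count for the remaining intervals:* If the interval excludes zero, 2⌈|φ|/2π⌉ changeover points suffice and can be necessary (Theorem 3).
- *Higher dimensions:* In ℝⁿ, n ≥ 3, three arcs suffice if the endpoint distance is at least 2π turning radii or the length is at least 72 turning radii (Theorem 4).

From [3] we take the use of extreme end arcs and the idea of switching an end circle when its arc vanishes. Our normalisation is a form of the reductions in [5,8], and the range of the heading is also central in [8]. The proofs do not use the theorems of [2,3].

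Sections 2 and 3 fix the notation and the problem. Section 4 reduces it to an equation for an interval of headings, and Section 5 deforms that interval. Section 6 proves the planar theorems and Section 7 treats ℝⁿ. Examples and conclusions follow in Sections 8 and 9.

## 2 Preliminaries and Notations

We identify the plane with ℂ and fix $K=[\kappa_-,\kappa_+]$ with $\kappa_-<\kappa_+$. We write $\operatorname{sinc}\delta=\sin\delta/\delta$, with $\operatorname{sinc}0=1$. An inequality involving a complex quantity includes the assertion that it is real.

**Definition 1.** A *feasible trajectory* from $A=(\mathbf a,\alpha)$ to $B=(\mathbf b,\beta)$ is a curve $\Lambda:[0,l]\to\mathbb C$ from $\mathbf a$ to $\mathbf b$ with $\Lambda'=e^{i\theta}$, where $\theta$ is Lipschitz, $\theta'\in K$ almost everywhere, and $\theta(0)\equiv\alpha$, $\theta(l)\equiv\beta \pmod{2\pi}$. Its *total turning* is $\varphi=\theta(l)-\theta(0)$.

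**Definition 2.** An *arc* is a unit-speed motion along a circle or a line. It may have length zero or wind more than once. A *Circle-Circle-Circle trajectory* is a $C^1$ concatenation of three arcs. Junctions of arcs are *changeover points*.

## 3 Problem Statement

We are given $A$, $B$, a turning $\varphi\equiv\beta-\alpha\pmod{2\pi}$ and a desired length $l_o$. Let $\mathcal L_\varphi$ be the set of lengths of feasible trajectories from $A$ to $B$ with turning $\varphi$. We call these lengths *reachable*. *The aim is to attain each $l_o\in\mathcal L_\varphi$ with as few curvature discontinuities as possible.* The problem in [3] is the case $\kappa_-=-\kappa_+$ with $\varphi$ left free.

## 4 Existence of a Circle-Circle-Circle trajectory

In Sections 4 and 5 we assume $\kappa_-<0<\kappa_+$. After a reflection, $\varphi=2h\ge0$. After a rotation, the heading runs from $-h$ to $h$. Let $r=1/\kappa_+$ and $\bar r=-1/\kappa_-$ be the minimum left and right radii, and scale so that $r+\bar r=1$. Put
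$$\sigma=l_o-r\varphi,\qquad w=\mathbf b-\mathbf a-2r\sin h,\qquad D=|w+2\sin h|.$$
Here $D$ is the distance between the centres of the tightest right-turn circles at $A$ and $B$.

For a heading function $\theta$, set $g=1-r\theta'$. The curvature bounds say that $g\ge0$ and $g\ge-\theta'$. Equality holds in the first on extreme left turns and in the second on extreme right turns. A trajectory from $\mathbf a$ whose heading runs from $-h$ to $h$ has length $l_o$ and ends at $\mathbf b$ exactly when
$$\int g\,ds=\sigma,\qquad\int e^{i\theta}g\,ds=w.\tag{1}$$

### 4.1 Windows of headings

A *window* is an interval $I=[\theta_1,\theta_2]=[\psi-\delta,\psi+\delta]$ with $\delta\ge0$. Let $E(I)=[\theta_1,-h]\cup[h,\theta_2]$, where an interval with reversed ends is empty. Define
$$c=|E(I)|,\qquad m=\sigma-c,\qquad Z=e^{-i\psi}\Big(w-\int_{E(I)}e^{it}dt\Big).$$
A window is a *solution* if
$$\delta\le\pi,\qquad m\ge0,\qquad Z=m\operatorname{sinc}\delta.\tag{2}$$

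**Lemma 1.** *A solution yields a feasible Circle-Circle-Circle trajectory from $A$ to $B$ with length $l_o$ and turning $\varphi$. Its end arcs have extreme curvature, and its middle arc has turning $2\delta$ and length $m+2r\delta$.*

**Proof.** Turn from heading $-h$ to $\theta_1$ at extreme curvature. Follow the stated middle arc, whose curvature lies in $[0,\kappa_+]$. Then turn from $\theta_2$ to $h$ at extreme curvature.

The end arcs contribute $c$ and $\int_{E(I)}e^{it}dt$ to the two integrals in (1). On the middle arc $g$ is constant with integral $m$, so this arc contributes $m$ and $me^{i\psi}\operatorname{sinc}\delta$. Thus (2) gives (1). ∎

### 4.2 A necessary condition

Put $G=\operatorname{Re}Z-m\cos\delta$. A window is *admissible* if
$$I\supset[-h,h],\qquad\delta\le\pi,\qquad|Z|\le m,\qquad G\ge0.$$

**Lemma 2.** *(i) The quantity $m-|Z|$ does not decrease when a window shrinks.*

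*(ii) If $l_o\in\mathcal L_\varphi$, then $|w|\le\sigma$. If also $h<\pi$, an admissible window exists.*

**Proof.** (i) If $I'\subset I$, then $E(I')\subset E(I)$. Hence $|Z(I')|\le|Z(I)|+c(I)-c(I')$.

(ii) Let $I\supset[-h,h]$ be the range of the heading of a feasible trajectory. Let $\mu$ be the image of the measure $g\,ds$ under $\theta$. Choose $s_1$ with $\theta(s_1)=\theta_1$. For a Borel set $Y\subset[\theta_1,-h]$,
$$\mu(Y)\ge\int_0^{s_1}\mathbf 1_Y(\theta)(-\theta')\,ds=|Y|.$$
The same holds for $Y\subset[h,\theta_2]$, using the part of the trajectory after a maximum of $\theta$.

So $\mu_0=\mu-\mathbf 1_{E(I)}dt$ is a nonnegative measure on $I$. By (1), it has mass $m$ and $Z=\int e^{i(t-\psi)}d\mu_0$. Thus $|Z|\le m$, and (i) applied to $[-h,h]\subset I$ gives $|w|\le\sigma$.

If $\delta\le\pi$, the same formula gives $G\ge0$. If $\delta>\pi>h$, shrink $I$ to a window of half-width $\pi$ containing $[-h,h]$. It satisfies $|Z|\le m$ by (i), and hence $G=\operatorname{Re}Z+m\ge0$. ∎

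## 5 Variation of the window for Circle-Circle-Circle trajectories

We must pass from the inequalities of Lemma 2 to equation (2). Let $\varepsilon_1$ be $1$ if $\theta_1<-h$ and $0$ if $\theta_1>-h$. Let $\varepsilon_2$ be $1$ if $\theta_2>h$ and $0$ if $\theta_2<h$. At equality either value is allowed. We call $(\varepsilon_1,\varepsilon_2)$ the *type*; it records which end arcs turn right.

With $k=\varepsilon_1+\varepsilon_2$ and $j=\varepsilon_1-\varepsilon_2$, integration gives
$$Z=e^{-i\psi}W-k\sin\delta-ij\cos\delta,\qquad W=w+i\varepsilon_1e^{-ih}-i\varepsilon_2e^{ih}.\tag{3}$$
For $k=2$ we have $W=w+2\sin h$ and $c=2\delta-2h$.

**Lemma 3.** *Let $I_0$ be a window of half-width $\delta_0\le\pi$ with $Z\ge0$.*

*(i) It can be shrunk continuously, keeping $Z\ge0$, until $\delta=0$ or $Z=0$.*

*(ii) It can be enlarged continuously through nested windows $I_\delta$, $\delta_0\le\delta\le\pi$, with $Z$ real. This takes at most three stages of constant type, each starting with $Z\ge0$. The function $\lambda(\delta)=c+Z/\operatorname{sinc}\delta$ is continuous and nondecreasing on $[\delta_0,\pi)$.*

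*(iii) On a stage of (ii) with $k\le1$, either $Z>0$ throughout, or $Z\equiv0$ and $\lambda$ is constant. On a stage with $k=2$, we have $Z=D-2\sin\delta$.*

**Proof.** Fix a type of $I_0$. By (3), $|W|^2=(Z+k\sin\delta_0)^2+j^2\cos^2\delta_0\ge j^2$. Put $S(\delta)=\sqrt{|W|^2-j^2\cos^2\delta}$, and continue $\psi$ by
$$e^{-i\psi}W=S+ij\cos\delta,$$
keeping $\psi$ constant if $j=0$. While the type remains valid, $Z=S-k\sin\delta$.

If $|j|=1$, then $S\ge\sin\delta$, and $\psi'=j\sin\delta/S$ on $(0,\pi)$. In all cases $|\psi'|\le1$, so the windows are nested. For $k\le1$, $Z$ is positive if $|W|>|j|$ and vanishes identically if $|W|=|j|$. For $k=2$, $S=D$.

When enlarging, take $\varepsilon_i=1$ at equality. The type remains valid until an end with $\varepsilon_i=0$ reaches its threshold, and there we restart with the new type. When shrinking, take $\varepsilon_i=0$ at equality, restart in the same way, and stop if $Z=0$. Each $\varepsilon_i$ changes at most once, and $Z\ge0$ at each restart.

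Finally $c'=k-j\psi'$ and $\lambda=c-k\delta+S\delta/\sin\delta$. If $W=0$, then $\lambda$ is constant on the stage. Otherwise
$$\lambda'=\frac{(\sin\delta-\delta\cos\delta)(|W|^2-j^2)}{S\sin^2\delta}\ge0 .$$
This proves the remaining claims. ∎

**Lemma 4.** *A solution exists if some window $I$ with $\delta\le\pi$ and $m\ge0$ satisfies one of the following:*

*(a) $m\operatorname{sinc}\delta\le Z\le m$;*

*(b) $0\le Z\le m$, and $I\cup[-h,h]$ has diameter at least $2\pi$;*

*(c) $I$ is admissible and $e^{-i\psi}(w+2\sin h)=D$.*

**Proof.** We apply the intermediate value theorem to $f=Z-m\operatorname{sinc}\delta$.

In case (a), shrink $I$ as in Lemma 3(i). The inequalities $0\le Z\le m$ persist by Lemma 2(i). Initially $f\ge0$. At the end $\delta=0$ or $Z=0$, so $f\le0$.

In cases (b) and (c), we may assume $f<0$, since otherwise (a) applies. We enlarge $I$, keeping $Z$ real, until $m=0$ or $\delta=\pi$. At that moment $f=Z$, so it suffices to show that $Z\ge0$ there.

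In case (b), use Lemma 3(ii). Windows with $k=2$ contain $[-h,h]$, so none occurs before $\delta=\pi$. Hence $Z\ge0$ throughout.

In case (c), keep $\psi$ fixed. Then $Z=D-2\sin\delta$ and $m=\sigma+2h-2\delta$, so $dG/d\delta=m\sin\delta\ge0$. If we stop at $m=0$, then $Z=G\ge0$. If we stop at $\delta=\pi$, then $Z=D\ge0$. ∎

## 6 Curvature-bounded planar trajectories of desired length

### 6.1 Curvature intervals containing zero

**Theorem 1.** *Let $0\in K$. For all $A$, $B$, $\varphi$ and $l_o\in\mathcal L_\varphi$, there is a feasible Circle-Circle-Circle trajectory from $A$ to $B$ with length $l_o$ and total turning $\varphi$. Its end arcs have curvatures in $\{\kappa_-,\kappa_+\}$, and its middle arc turns through at most $2\pi$.*

**Proof.** First let $\kappa_-<0<\kappa_+$. By Lemma 1 it suffices to find a solution.

**Case 1: $h\ge\pi$.** Choose $\psi\in[-h,h]$ with $w=|w|e^{i\psi}$. The window $\{\psi\}$ has $Z=|w|\le\sigma=m$, so Lemma 4(b) applies.

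**Case 2: $h<\pi$.** Lemma 2 gives an admissible window. If $D=0$, Lemma 4(c) applies. Otherwise write $w+2\sin h=De^{i\omega}$ and $\chi=\omega-\psi$, choosing $\omega$ so that $|\chi|\le\pi$ for this window. Replacing $(w,I)$ by $(\bar w,-I)$ conjugates $Z$ and preserves $m$ and $\delta$. We may therefore assume $\chi\in[0,\pi]$.

On windows containing $[-h,h]$, (3) gives $Z=De^{i\chi}-2\sin\delta$. Hence
$$|Z|^2=D^2-4D\sin\delta\cos\chi+4\sin^2\delta,\qquad G=D\cos\chi-2\sin\delta-m\cos\delta,\tag{4}$$
where $m=\sigma+2h-2\delta$. In particular $\partial G/\partial\delta=m\sin\delta$.

The admissible windows with $\chi\in[0,\pi]$ form a nonempty compact set. Choose one with least $\chi$. If $\chi=0$, Lemma 4(c) applies. Suppose $\chi>0$. Minimality has two consequences.

- We have $\theta_1=-h$. Otherwise a small translation to the right lowers $\chi$ and, by (4), preserves admissibility.
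- We have $\delta=\pi$ or $|Z|=m$. Otherwise a small increase of $\theta_2$ keeps $\delta<\pi$ and $|Z|<m$. It lowers $\chi$ and raises $\delta$, so it also keeps $G\ge0$.

Since $\operatorname{Im}Z=D\sin\chi\ge0$, we can write $Z=|Z|e^{i\gamma}$ with $\gamma\in[0,\pi]$, taking $\gamma=0$ if $Z=0$. Then $\gamma\le\delta$. This is clear if $\delta=\pi$ or $Z=0$, and it follows from $G\ge0$ if $|Z|=m>0$.

Consider the window $I'=[\theta_1+2\gamma,\theta_2]$, whose centre is $\psi+\gamma$. As $\theta_1=-h$, the sets $E(I')$ and $E(I)$ differ by at most a point. So $m(I')=m(I)$ and $Z(I')=|Z(I)|$. If $|Z(I)|=m$, then $I'$ satisfies Lemma 4(a). If $\delta=\pi$, then $\theta_2=2\pi-h$, and $I'$ satisfies Lemma 4(b).

It remains to treat $\kappa_-=0$; the case $\kappa_+=0$ is its mirror image. Apply the result to $[-1/N,\kappa_+]$. The three curvatures and three arc lengths are bounded, so a subsequence converges as $N\to\infty$. The limit has all the required properties. ∎

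**Remark 1.** Two discontinuities can be unavoidable. Let $0<h<\pi$, and take a left-straight-left trajectory with extreme turns and three nontrivial pieces. Then $w=\sigma e^{i\psi}$ with $|\psi|<h$. For any trajectory with the same data, (1) forces the measure $\mu$ of Lemma 2 to be concentrated on $\psi+2\pi\mathbb Z$. So $E(I)$ is null and the heading stays in $[-h,h]$. Also $\theta'=\kappa_+$ almost everywhere on $\{\theta\ne\psi\}$. The trajectory is therefore unique.

### 6.2 Reachable lengths and trajectories without discontinuities

Let $\kappa_-<0<\kappa_+$, with the normalisation of Section 4. If $\varphi<\pi$ and $D\le2$, define
$$\delta_*=\arcsin(D/2),\qquad\sigma_*=2\delta_*-2h,\qquad l_*=\sigma_*+r\varphi.\tag{5}$$
Otherwise these quantities are undefined. Call a length *regular* if it has a solution with $m>0$ and $\delta>0$.

**Lemma 5.** *Let $l'\in\mathcal L_\varphi$ and $l_o>l'$. If $l_*$ is undefined or lies outside $[l',l_o]$, then $l_o$ is regular.*

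**Proof.** The proof of Theorem 1 gives a solution $I_0$ for $\sigma'=l'-r\varphi$. The quantities $c$, $Z$ and $\lambda$ do not depend on $\sigma$. If $\delta_0=\pi$, then $Z=0$, and $I_0$ is also a solution for $\sigma$, with $m>0$.

Otherwise enlarge $I_0$ by Lemma 3, starting from $\lambda(\delta_0)=\sigma'<\sigma$. Let $\delta_1$ be the first $\delta<\pi$ with $\lambda=\sigma$, or $\pi$ if there is none. Consider the stage leading up to $\delta_1$, and let it begin at $\delta_e<\delta_1$.

Suppose this stage has $k=2$ and $Z(I_{\delta_1})\le0$. Then $\sin\delta_e\le D/2\le\sin\delta_1$. This forces $h\le\delta_e<\pi/2$ and $D\le2$, so $\delta_*$ is defined and lies in $[\delta_e,\delta_1]$. Thus $\sigma_*=\lambda(\delta_*)\in[\sigma',\sigma]$, contrary to the hypothesis.

By Lemma 3(iii), two possibilities remain.

- $Z(I_{\delta_1})>0$. Then $\delta_1<\pi$, as otherwise $\lambda$ would be unbounded. Hence $m=Z/\operatorname{sinc}\delta_1>0$.
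- $Z\equiv0$ and $\lambda$ is constant on the stage. Then $\delta_1=\pi$ and $c<\sigma$.

In both cases $I_{\delta_1}$ is a solution with $m>0$ and $\delta_1>0$. ∎

The next lemma is a standard submersion argument; compare [8, (1.5) and (1.9)], where the length is free.

**Lemma 6.** *Every regular length is attained by a feasible $C^\infty$ trajectory with turning $\varphi$ and with any prescribed initial and final curvatures in $K$.*

**Proof.** Let $\Lambda$ be the trajectory of Lemma 1 and $\kappa$ its curvature. Its middle arc has positive length and curvature in $(0,\kappa_+)$. The map $\Psi:L^1[0,l_o]\to\mathbb R\times\mathbb C$ that sends a curvature profile to its turning and displacement is $C^1$, and
$$d\Psi_\kappa(\eta)=\int_0^{l_o}\eta(s)\,\big(1,\ i(\mathbf b-\Lambda(s))\big)\,ds .$$
The middle arc lies in no line. So there are smooth $\eta_1,\eta_2,\eta_3$, compactly supported inside it, whose images are linearly independent.

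Choose smooth $K$-valued profiles $\kappa_N\to\kappa$ in $L^1$ that have the prescribed end values and equal $\kappa$ on these supports. For large $N$, the implicit function theorem gives coefficients $x_{N,i}\to0$ with $\Psi(\kappa_N+\sum_i x_{N,i}\eta_i)=\Psi(\kappa)$. The corrected profile eventually takes values in $K$. ∎

**Theorem 2.** *Let $\kappa_-<0<\kappa_+$, and fix $A$, $B$ and $\varphi$. Then $\mathcal L_\varphi$ has the form $[l_m,\infty)$ or $[l_m,l_*]\cup[l_2,\infty)$, with $l_*$ given by (5) after normalisation. Every length in $\mathcal L_\varphi$ other than $l_m$, $l_*$ and $l_2$ is attained by a feasible $C^\infty$ trajectory with turning $\varphi$ and any prescribed end curvatures in $K$.*

*If $\varphi$ is left free, there is again at most one gap, and there are at most three exceptional lengths in total.*

**Proof.** Take a Dubins path of radius $\max(r,\bar r)$ and add full left and right circles. This shows that $\mathcal L_\varphi$ is nonempty and unbounded. It is closed by the Arzelà–Ascoli theorem. Let $l_m$ be its minimum.

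If $l_*$ is undefined or $l_*<l_m$, Lemma 5 shows that every $l_o>l_m$ is regular. Otherwise put $l_2=\inf(\mathcal L_\varphi\cap(l_*,\infty))$. Lemma 5 shows that all lengths in $(l_m,l_*)\cup(l_2,\infty)$ are regular. Closedness gives the form of $\mathcal L_\varphi$, and Lemma 6 gives the smooth trajectories.

At most one allowed turning has $|\varphi|<\pi$, so at most one bounded interval $[l_m,l_*]$ occurs. Every length in $\mathcal L_\varphi$ is at least $|\varphi|/\max|\kappa_\pm|$. Hence one of the half-lines contains all the others, which proves the last assertion. ∎

### 6.3 Curvature intervals excluding zero

Here the problem is a Markov moment problem [11]. The controls that reach the boundary of the reachable set are described in [7]. The following count covers every reachable length.

**Theorem 3.** *Let $0\notin K$, and let $\varphi\ne0$ have the sign of $K$. Every $l_o\in\mathcal L_\varphi$ is attained, with turning $\varphi$, by a feasible concatenation of arcs with at most $2\lceil|\varphi|/2\pi\rceil$ changeover points. For each such $K$ and $\varphi$, there are data whose only feasible trajectory has exactly that many curvature discontinuities.*

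**Proof.** Assume $\kappa_->0$ and put $N=\lceil\varphi/2\pi\rceil$. Parametrise by the heading $t\in[0,\varphi]$. A trajectory is then a measurable radius function $\rho$ with values in $[1/\kappa_+,1/\kappa_-]$. Its length and displacement are $\int_0^\varphi\rho(t)(1,e^{it})\,dt$. These vectors form a compact convex set $M\subset\mathbb R^3$.

Each boundary point of $M$ maximises a functional $\int\rho Q$, where $Q=c_0+c_1\cos t+c_2\sin t\not\equiv0$. The only maximiser has $\rho=1/\kappa_-$ where $Q>0$ and $\rho=1/\kappa_+$ where $Q<0$. It has at most $2N$ jumps. Every point of $M$ lies on a segment joining the image of a constant $\rho$ to a boundary point. The corresponding convex combination of radius functions has no additional jumps.

For sharpness, choose $Q$ with simple zeros at two points of $(0,\varphi-2\pi(N-1))$. It changes sign $2N$ times in $(0,\varphi)$. Its maximiser is the only trajectory with that length, displacement and turning. ∎

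**Remark 2.** If $0\notin K$, no fixed number of arcs suffices even when $\varphi$ is free. Each arc has bounded diameter, while alternating semicircles of the two extreme radii travel arbitrarily far. Thus three arcs attain all reachable lengths for all endpoints *if and only if* $0\in K$.

## 7 Trajectories of desired length in higher dimensions

Let $n\ge3$. An oriented point is now a point of $\mathbb R^n$ with a unit vector. A trajectory is feasible if it has unit speed and $\Lambda'$ is $(1/r_{\min})$-Lipschitz. We scale so that $r_{\min}=1$. The symbols in this section are independent of those in Sections 4–6.

### 7.1 A trajectory from which to start

Circle-Straight Line-Circle ($CSC$) paths are commonly used between distant points in space [12]. We need the following auxiliary statement and include a proof.

**Lemma 7.** *If $|\mathbf a-\mathbf b|\ge2\pi$ and a feasible trajectory exists, then some shortest one is of type $CSC$, with unit-radius arcs of angle less than $2\pi$.*

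**Proof.** A shortest trajectory $\Lambda$ exists by compactness. We first arrange that it contains a straight segment.

Choose $s_1<s_2$ maximising the norm of $z=\Lambda(s_2)-\Lambda(s_1)$. Put $u=\Lambda'(s_1)$, $v=\Lambda'(s_2)$ and $L=s_2-s_1$. Then $L\ge|z|\ge2\pi$, and maximality gives $\langle z,u\rangle,\langle z,v\rangle\ge0$.

For a unit vector $\mathbf e$, let $\xi,\zeta\in[0,\pi]$ be its angles with $u$ and $v$. With $f(x)=x-\sin x$, choose $\mathbf e$ to maximise
$$\Phi(\mathbf e)=\langle z,\mathbf e\rangle+f(\xi)+f(\zeta).$$
We have $\Phi(-u)\le2\pi-\langle z,u\rangle$. Also $\Phi(z/|z|)\ge2\pi$, strictly if $\langle z,u\rangle=0$. So $\xi<\pi$ at the maximum, and likewise $\zeta<\pi$.

Write $u=\cos\xi\,\mathbf e+\sin\xi\,n_u$ and $v=\cos\zeta\,\mathbf e+\sin\zeta\,n_v$, with unit vectors $n_u,n_v\perp\mathbf e$. The function $\Phi$ is differentiable at $\mathbf e$, even if an angle vanishes, because $f(x)=O(x^3)$. Stationarity gives
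$$z=\big[\sin\xi\,\mathbf e+(1-\cos\xi)n_u\big]+d\,\mathbf e+\big[\sin\zeta\,\mathbf e+(1-\cos\zeta)n_v\big],$$
where $d=\Phi(\mathbf e)-\xi-\zeta>0$. The brackets are the displacements of unit-radius arcs turning from $u$ to $\mathbf e$ and from $\mathbf e$ to $v$. So a $CSC$ path of length $\Phi(\mathbf e)$ has the same end data as $\Lambda|_{[s_1,s_2]}$.

The angle between $\Lambda'(s)$ and $\mathbf e$ is at least $\xi-(s-s_1)$ and at least $\zeta-(s_2-s)$. Since $\xi+\zeta<L$, integration gives
$$\langle z,\mathbf e\rangle\le\sin\xi+\sin\zeta+L-\xi-\zeta,$$
that is, $\Phi(\mathbf e)\le L$. Substituting the $CSC$ path yields a shortest trajectory containing a segment of direction $\mathbf e$.

Let $\tau$ be its unit tangent. As in [9], apply Pontryagin's maximum principle on $\mathbb R^n\times S^{n-1}$. It gives a constant vector $p$ and a Lipschitz $q\perp\tau$, never both zero, such that:

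- $q'+p$ is parallel to $\tau$;
- $\tau'=q/|q|$ wherever $q\ne0$;
- $\langle p,\tau\rangle+|q|$ is a nonnegative constant.

On the segment $q=0$, so after scaling $p=\mathbf e$ and $|q|=1-\langle\mathbf e,\tau\rangle$ everywhere. The trivector $\tau\wedge q\wedge\mathbf e$ has zero derivative and hence vanishes identically.

On a maximal interval where $\tau\ne\mathbf e$, the derivative $\tau'$ is therefore continuous and of unit length. It lies in the span of $\tau$ and $\mathbf e$ wherever $\tau\ne-\mathbf e$. So $\tau$ follows a great circle through $\mathbf e$, and the trajectory follows a unit circle. If $\tau=\mathbf e$ at both ends of the interval, this is a full loop. A shortest trajectory has no full loop, so only an initial and a final arc remain. ∎

### 7.2 Elongation by two-arc tails

Place $\mathbf b$ at the origin and let $T$ be the final direction. Let $(P,u)$ be an oriented point with $|P|\ge4$. A *tail* from $(P,u)$ is a $C^1$ path to $B$ made of two pieces:

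- a segment, or an arc of angle less than $2\pi$, from $P$ to a point $J$;
- a unit-radius arc of angle $\zeta\in[0,2\pi]$.

Since $|J|\le2$, we have $|J-P|\ge2$. So the first piece has curvature at most $1$, and every tail is feasible. If $\delta$ is the angle between $u$ and $J-P$, the length of the tail is
$$\ell=|J-P|/\operatorname{sinc}\delta+\zeta.\tag{6}$$

We parametrise tails by the classical device of inversion, $x^*=x/|x|^2$. The last arc starts at $J=-\sin\zeta\,T+(1-\cos\zeta)N$ for a unit vector $N\perp T$. For $0<\zeta<2\pi$,
$$J^*=\tfrac12\big(N-\cot(\zeta/2)\,T\big).\tag{7}$$
The possible last circles thus become the lines of direction $-T$ on the cylinder of radius $1/2$ about $\mathbb RT$. The point $P^*$ lies inside this cylinder, since $|P^*|\le1/4$. The direction $u$ becomes $\tilde u=u-2\langle u,P\rangle P/|P|^2$.

An oriented circle or line has tangent $\tilde u$ at $P^*$ and tangent $-T$ at $J^*$ exactly when the unit vector $\nu$ along $J^*-P^*$ satisfies
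$$\tilde u=T-2\langle T,\nu\rangle\nu.\tag{8}$$

Now take any unit vector $\nu$ satisfying (8); one always exists. If $\nu\ne\pm T$, the ray $P^*+\mathbb R_+\nu$ meets the cylinder once, and (7) defines $J$ and $\zeta$. If $\nu=-T$ or $\nu=T$, set $J=0$ and $\zeta=0$ or $2\pi$, respectively. In these two cases $\tilde u=-T$, which says that one oriented circle or line passes through $(P,u)$ and $B$.

As $\nu\to\pm T$, the intersection point escapes to infinity with $\langle J^*,T\rangle\to\pm\infty$. Hence $J$ and $\zeta$ depend continuously on $(P,\nu)$. So (6) defines a continuous function $\ell(P,u,\nu)\in(0,\infty]$, which is infinite only when $\delta=\pi$. Each finite value is the length of a tail, and every tail length arises in this way.

**Lemma 8.** *Let $(P(t),u(t))$ be real-analytic on $[t_0,\infty)$, with $|P(t)|\ge4$. Let $F$ be continuous with $F(t)\to\infty$. If there is a tail of length $\ell_0$ at $t_0$, then every $l_o\ge F(t_0)+\ell_0$ equals $F(t)$ plus the length of a tail from $(P(t),u(t))$, for some $t\ge t_0$.*

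**Proof.** Let $X$ be the set of pairs $(t,\nu)$ satisfying (8). We show that from each $(t_0,\nu_0)\in X$ there is a continuous path in $X$ along which $t\to\infty$.

If $\tilde u(t)\equiv T$, keep $\nu=\nu_0$. Otherwise the analytic function $\tilde u-T$ has isolated zeros of finite order. It can therefore be written as a real function times a continuous unit vector $\nu(t)$. Both $\pm\nu(t)$ satisfy (8): away from the zeros because $|\tilde u|=|T|$, and at the zeros by continuity.

If $\tilde u(t_0)\ne T$, then $\nu_0=\pm\nu(t_0)$. If $\tilde u(t_0)=T$, the solutions of (8) at $t_0$ form the unit sphere of $T^\perp$. This sphere is path-connected because $n\ge3$, so we first move $\nu_0$ to $\nu(t_0)$.

Along the path, $F+\ell$ is continuous as an extended-real function and tends to infinity. The intermediate value theorem finishes the proof. ∎

**Theorem 4.** *Let $n\ge3$, and let $l_o$ be the length of a feasible trajectory from $A$ to $B$ in $\mathbb R^n$. If $|\mathbf a-\mathbf b|\ge2\pi r_{\min}$ or $l_o\ge72\,r_{\min}$, then a feasible Circle-Circle-Circle trajectory from $A$ to $B$ has length $l_o$.*

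**Proof. Case 1: $|\mathbf a-\mathbf b|\ge2\pi$.** Take the shortest trajectory of Lemma 7, and let $t_0$ be the length of its first arc. Let $(P(t),u(t))$ be the oriented point reached from $A$ after length $t$ on its first circle. If $t_0=0$, use any unit circle tangent to $A$.

Then $|P(t)|\ge2\pi-2>4$, and the rest of the shortest trajectory is a tail at $t_0$. Lemma 8 with $F(t)=t$ gives every length from the minimum upwards.

**Case 2: $|\mathbf a-\mathbf b|<2\pi$.** Let $U$ be the initial direction. Choose a unit vector $\mathbf e\perp U$ with $\langle\mathbf b-\mathbf a,\mathbf e\rangle\le0$. Begin with a semicircle of radius $t\ge t_0=\pi+1$, so that
$$P(t)=\mathbf a+2t\mathbf e,\qquad u(t)=-U,\qquad F(t)=\pi t.$$
Then $|P(t)|\ge2t>4$.

At $t_0$, take any $\nu$ satisfying (8), and put $y=\langle P-J,\mathbf e\rangle\ge2t_0-2>0$. We have $|J-\mathbf a|\le2\pi+2=2t_0$ and
$$|J-\mathbf a|^2=|J-P|^2-4t_0y+4t_0^2 .$$
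Hence $|J-P|^2\le4t_0y$. Since $\mathbf e\perp u$, we also have $|J-P|\sin\delta\ge y$. So $0<\delta<\pi$, and
$$|J-P|/\operatorname{sinc}\delta\le\pi|J-P|^2/y\le4\pi t_0 .$$
Thus $F(t_0)+\ell\le5\pi(\pi+1)+2\pi<72$, and Lemma 8 applies. ∎

**Remark 3.** Some restriction is necessary in $\mathbb R^3$. Sussmann [9] proved that each shortest trajectory there is either a concatenation of at most three arcs or a smooth helicoidal curve with nowhere vanishing torsion. He also proved that the second kind occurs. The first half of such a curve cannot be replaced by finitely many arcs of the same total length, since the result would be a shortest trajectory of neither kind.

## 8 Numerical examples

Let $A=(0,0)$ and $B=(4,0)$, so both headings point along the real axis. Let $K=[-1/3,1]$, so the minimum radii are $1$ to the left and $3$ to the right. Lengths below are in these original units.

**Example 1.** Take $\varphi=0$ and the windows $[-\delta,\delta]$. The trajectory turns right through $\delta$ with radius $3$, left through $2\delta$ with radius $2/\sin\delta-3$, and right through $\delta$ with radius $3$. Its length is $4\delta/\sin\delta$, and it is feasible exactly when $\sin\delta\le1/2$. This family attains $[4,4\pi/3]\cup[20\pi/3,\infty)$. The value $4\pi/3$ is the length $l_*$ of (5).

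**Example 2.** Take $\varphi=2\pi$. Lemma 2 gives $l_o\ge4+2\pi$, and a left loop followed by a segment attains this bound. Since $\varphi\ge\pi$, Theorem 2 gives $\mathcal L_{2\pi}=[4+2\pi,\infty)$. Every length in this set is attained by three arcs, and every length above the minimum by a smooth trajectory.

## 9 Conclusion

In the plane, three arcs attain all reachable combinations of end poses, length and total turning exactly when the curvature interval contains zero. For the other intervals the worst-case number of changeover points is $2\lceil|\varphi|/2\pi\rceil$. A vehicle that turns both ways needs curvature discontinuities for at most three lengths between given oriented points.

In higher dimensions, three arcs suffice unless both the endpoint distance is below $2\pi r_{\min}$ and the length is below $72\,r_{\min}$. These constants have not been optimised, and we have not determined which data in the remaining range admit three arcs.
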